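# Subsampling for Ridge Regression with Fewer Labels than Volume Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees $n$ vectors in $\mathbb R^d$, buys noisy labels for a few of them, and fits a ridge estimator. Dereziński and Warmuth showed that regularized volume sampling reaches mean squared prediction error $\varepsilon\sigma^2$ with about $(1+1/\varepsilon)d_\lambda$ labels, where $d_\lambda$ is the statistical dimension. We show that $\widetilde\Omega(\sqrt{d_\lambda})$ of these labels can be saved on every data set, in polynomial time, with the same estimator and assumptions. We also show that no method, adaptive or not, saves more than $O(\sqrt{d_\lambda\log d_\lambda})$ labels in the worst case. For every fixed $\varepsilon$, the optimal worst-case number of labels is therefore $(1+1/\varepsilon)d_\lambda-\widetilde\Theta(\sqrt{d_\lambda})$. Our procedure gives extra weight to a random set of points, reweights the data in response, and then draws a weighted volume sample.

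## 1 Introduction

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$ and labels $y=X^\top w^*+\xi$, where $\mathbb E\xi=0$ and $\mathrm{Var}[\xi]\preceq\sigma^2I$. The learner pays for the labels in a set $S$ of size $s$ and returns
$$\hat w_\lambda(S)=(X_SX_S^\top+\lambda I)^{-1}X_Sy_S .$$
It is judged by the mean squared prediction error on the whole pool,
$$\mathrm{MSPE}=\mathbb E\,\tfrac1n\|X^\top(\hat w_\lambda(S)-w^*)\|^2 .$$
Put $d_\lambda=\operatorname{tr}(X^\top(XX^\top+\lambda I)^{-1}X)$. When $\lambda=0$, assume that $X$ has rank $d$. Dereziński and Warmuth [8] proved that if $\lambda\le\sigma^2/\|w^*\|^2$ and $s\ge d_\lambda\ge1$, then regularized volume sampling satisfies
$$\mathrm{MSPE}\le\frac{\sigma^2d_\lambda}{s-d_\lambda+1}.\tag{1}$$
Their lower bound is $\sigma^2d_\lambda/(s+d_\lambda)$.

We determine how far (1) can be improved when $s$ is a constant multiple of $d_\lambda$, larger than $d_\lambda$. The term $-d_\lambda$ in the denominator is necessary. The term $+1$ can be replaced by $\sqrt{d_\lambda}$, and by nothing larger, up to logarithmic factors. This is a second-order improvement of the error, and the lower bound shows that no first-order improvement exists.

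| | Labels that suffice | Labels needed in the worst case |
|---|---|---|
| [8] | $(1/\varepsilon+1)d_\lambda$ | $(1/\varepsilon-1)d_\lambda$ |
| this paper | $(1/\varepsilon+1)d_\lambda-\widetilde\Omega(\sqrt{d_\lambda})$ | $(1/\varepsilon+1)d_\lambda-O(\sqrt{d_\lambda\log d_\lambda})$ |

*Table 1: Labels for $\mathrm{MSPE}\le\varepsilon\sigma^2$, with $\varepsilon>0$ fixed.*

Bound (1) is an average over subsets, and we beat it by showing that the error must fluctuate around that average. After some random points receive extra weight, the remaining points differ in usefulness, and we can favor the better ones. The difficulty is to prove this for every $X$. If the columns have equal norms and make equal angles, then neither single points nor pairs of points create a difference. We prove that whenever norms and pairs fail, triples succeed.

### 1.1 Related work

For $\lambda=0$, bound (1) comes from the inequality $\|X_S^\dagger X\|_F^2\le d(n-d+1)/(s-d+1)$ of Avron and Boutsidis [1]. Kozyrev and Osinsky [10] recently derandomized it in $O(nds)$ time, and they describe it as the tightest known bound. The proofs in [1, 8] retain a factor $(n-d_\lambda+1)/n$, which already gives our saving when $n\lesssim s\sqrt{d_\lambda}$. Our result is new for larger pools, which are the worst case.

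Nikolov, Singh and Tantipongpipat [13] round fractional designs by proportional volume sampling. With repetitions they lose a factor $s/(s-d+1)$, which interlacing polynomials also attain [12]. Regularized versions are due to Dereziński, Liang and Mahoney [7] and to Tantipongpipat [15]. The bound in [7] replaces $d_\lambda$ by $d_{\lambda n/s}$ and can be much smaller than (1) when the spectrum decays. None of these results improves (1) in the worst case for a given $d_\lambda$. Our final sampling step uses the distribution of [7] conditioned on its size. Rhee [14] studies that law for uniform weights.

Fixing some variables at random and letting the others respond is a standard way to beat a random assignment in constraint satisfaction [2]. We use Markov's inequality for polynomials in the spirit of [4]. Our lower bound relies on concentration of spectral statistics [9].

### 1.2 Main results

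There are two contributions.

1. **Statistical:** an improvement of (1), with a lower bound that matches it up to logarithms in the second-order term.
2. **Algorithmic:** a polynomial-time procedure that attains the improvement.

The main technical statement concerns fractional designs. For $p\in[0,1]^n$ and a fixed $A\succeq0$, put
$$\Sigma_p=\sum_ip_ix_ix_i^\top,\qquad G_p=(A+\Sigma_p)^{-1},$$
$$\operatorname{risk}(p)=\operatorname{tr}G_p,\qquad \operatorname{cost}(p)=\sum_ip_i+\sum_ip_i(1-p_i)\,x_i^\top G_px_i .$$
Lemma 8 turns $p$ into a subset of size about $\operatorname{cost}(p)$. If $A=0$ and $XX^\top=nI$, the uniform weights $t/n$ have risk $d/t$, and their cost tends to $d+t$ as $n\to\infty$.

**Theorem 1.** Let $A=0$ and $XX^\top=nI$. Let $t$ be a sufficiently large integer with $\ln^{58}t\le d\le t\le n/12$. There are weights $t/(4n)\le p_i<1$ with
$$\operatorname{cost}(p)\le d+t,\qquad \operatorname{risk}(p)\le\frac d{t+\sqrt d/\ln^{28}t}.$$

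Here and below, "sufficiently large" means larger than an absolute constant. Theorem 1 yields the following guarantee for ridge regression.

**Theorem 2.** Let $X$ be arbitrary, let $0\le\lambda\le\sigma^2/\|w^*\|^2$, and let $s$ be sufficiently large with $\ln^{60}s\le d_\lambda\le s\le n$. There is a distribution on subsets of size $s$, depending only on $X,\lambda,s$, for which
$$\mathrm{MSPE}\le\Big(1-\frac{\sqrt{d_\lambda}}{s\ln^{30}s}\Big)\frac{\sigma^2d_\lambda}{s-d_\lambda+1}.$$
If $s\ge3d_\lambda$, it also satisfies
$$\mathrm{MSPE}\le\frac{\sigma^2d_\lambda}{s-d_\lambda+\sqrt{d_\lambda}/\ln^{29}s}.$$

The square root is optimal already for $\lambda=0$, where $d_\lambda=d$ and $w^*$ is unrestricted.

**Theorem 3.** Fix $\delta\in(0,1/2)$. Let $d$ be large in terms of $\delta$, and let $(1+\delta)d\le s\le d/\delta$. There is a matrix $X$ of rank $d$ with the following property. If $\xi\sim N(0,\sigma^2I)$, then every estimator $\hat w$ that reads at most $s$ labels, possibly adaptively, has
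$$\sup_{w^*}\ \mathbb E\,\tfrac1n\|X^\top(\hat w-w^*)\|^2\ge\frac{\sigma^2d}{s-d+C_\delta\sqrt{d\ln d}}.$$

Solving these bounds for $s$ gives Table 1. The sampling can be done efficiently.

**Theorem 4.** The subset in Theorem 2 can be drawn in expected time polynomial in $n$ and $d$, assuming exact linear algebra.

Section 2 proves Theorems 1–3. Section 3 gives the algorithm and proves Theorem 4, and Section 4 lists what remains open.

## 2 Statistical guarantees

The letters $c,C$ denote positive absolute constants that may change from line to line. We use the Efron–Stein, Bernstein, hypercontractive and Gaussian concentration inequalities [3], and the matrix Chernoff bound [16].

### 2.1 Proof of Theorem 1

Put $L=\ln t$ and $g=\sqrt d/L^{28}\ge L$. Since $\sum_ip_ix_i^\top G_px_i=d$,
$$\operatorname{gain}(p):=\frac d{\operatorname{risk}(p)}+d-\operatorname{cost}(p)=\frac d{\operatorname{tr}G_p}-\sum_ip_i+\sum_ip_i^2\,x_i^\top G_px_i .\tag{2}$$
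This expression is homogeneous of degree one in $p$. We will find weights with gain at least $2g$ and then rescale them.

For the index $u$ of a nonzero column, define
$$\nu(u)=\frac{\|x_u\|^2}{nd},\qquad v_u=\frac{\sqrt d\,x_u}{\|x_u\|},\qquad \omega(u)=\frac d{\|x_u\|^2}.$$
Averages $\mathbb E_u$, and inner products and norms of functions, refer to the probability measure $\nu$. We have $\mathbb E_uv_uv_u^\top=I$ and $\mathbb E_u\omega\le1$. A kernel $\Gamma$ acts on $L^2(\nu)$ by $(\Gamma f)(u)=\mathbb E_z\Gamma(u,z)f(z)$. Let
$$K(u,z)=\frac{(v_u^\top v_z)^2}d,\qquad F_f=\mathbb E_uf(u)v_uv_u^\top .$$
Then $0\le K(u,z)\le d$ and $\mathbb E_zK(u,z)=1$. Together with $\operatorname{tr}F_f=d\,\mathbb E_uf$, this gives
$$(\mathbb E_uf)^2\le\langle f,Kf\rangle=\|F_f\|_F^2/d\le\|f\|^2 .\tag{3}$$
Finally, put
$$\kappa=\mathbb E_{u,z}K(u,z)^2\ge1,\qquad W=t\,\mathbb E_u\min\{(\omega-1)^2,|\omega-1|\},\qquad \mathcal A=\{\omega\le4\}.$$
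Note that $\nu(\mathcal A^c)\le W/t$.

#### 2.1.1 Planting and reweighting

Draw $z_1,\dots,z_t\sim\nu$ and uniform signs $r_1,\dots,r_t$, all independently. Write $v_j=v_{z_j}$ and $\omega_j=\omega(z_j)$, and let $\beta_j=\mathbf 1[r_j=1,\ z_j\in\mathcal A]$. For $\theta\in[0,L^{-3}]$ and a function $f$ with $|f|\le1/2$, use the weights
$$p_u=\frac tn(1+f(u))+\theta\,\omega(u)\sum_{j:z_j=u}\beta_j .\tag{4}$$
Zero columns get weight $t/n$. Define
$$M=\frac1t\sum_j\beta_jv_jv_j^\top,\quad M'=\frac1t\sum_j\beta_j\omega_jv_jv_j^\top,\quad R=(I+\theta M)^{-1},\quad \bar R=\frac{\operatorname{tr}R}d .$$
Then $\Sigma_p=t(I+\theta M+F_f)$. Since $\operatorname{tr}M\le d$, we have $\bar R\ge1/(1+\theta)$. Let $R_j$ be $R$ with the $j$th term of $M$ omitted, and let $\ell_j=v_j^\top R_jv_j/t$.

**Lemma 5.** The weights (4) satisfy
$$\operatorname{gain}(p)\ge Q(\theta,f):=b(\theta)+t\langle f,D_\theta\rangle-3t\langle f,Kf\rangle,$$
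where
$$b(\theta)=\sum_j\frac{\theta\beta_j}{1+\theta\ell_j}\Big(\frac{t\ell_j}{\operatorname{tr}R}-\omega_j\Big),\qquad
D_\theta(u)=\frac{v_u^\top R^2v_u}{d\bar R^2}-\frac{\theta^2}t\,v_u^\top RM'Rv_u-\omega(u).$$

*Proof.* Write $F=F_f$ and $\tilde R=(I+\theta M+F)^{-1}\preceq2I$. Keeping only the squares of the individual planted terms in $p_u^2$, we get from (2)
$$\operatorname{gain}(p)\ge\frac{td}{\operatorname{tr}\tilde R}-t-t\langle f,\omega\rangle-\theta\sum_j\beta_j\omega_j+\theta^2\operatorname{tr}(\tilde RM').$$
At $f=0$ the right side equals $b(\theta)$. This follows from $d-\operatorname{tr}R=\theta\operatorname{tr}(RM)$ and from the Sherman–Morrison identity $v_j^\top Rv_j/t=\ell_j/(1+\theta\ell_j)$, valid when $\beta_j=1$.

In general $\tilde R=R-RFR+RF\tilde RFR$. Hence
$$\tilde R\succeq R-RFR,\qquad \operatorname{tr}\tilde R\le\operatorname{tr}R-\operatorname{tr}(R^2F)+2\|F\|_F^2 .$$
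Bound $1/\operatorname{tr}\tilde R$ from below by the tangent to $1/x$ at $\operatorname{tr}R$. Then use (3) and $2/\bar R^2\le3$. ∎

Let $\mathcal E$ be the event that
$$\Big\|\frac1t\sum_jv_jv_j^\top\Big\|\le L^2\quad\text{and}\quad\omega(u)\,\#\{j:z_j=u\}\le L^2\ \text{ for all }u\in\mathcal A .$$
By matrix Chernoff, the first condition fails with probability at most $d(e/L^2)^{L^2}$. For fixed $u$, the second quantity is a sum of independent terms in $[0,4]$ with total mean $t/n$. It exceeds $L^2$ with probability at most $(et/(nL^2))^{L^2/4}\le(t/n)e^{-L^2/4}$. Thus $\Pr(\mathcal E^c)\le t^{-20}$.

The rest of Section 2.1 proves the following claim.

> **Claim.** For some multiple $\theta$ of $t^{-2}$ in $[0,L^{-3}]$, and some $f$ with $|f|\le1/2$ that depends on $(z,r)$, we have $\mathbb E\,Q(\theta,f)\ge3g$.

We first check that this suffices. We always have $|Q|\le Ct$, so the claim gives
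$$\Pr\big(\mathcal E\text{ and }Q(\theta,f)\ge2g+1\big)\ge c/t .\tag{5}$$
On this event $t/(2n)\le p_u\le1/8+1/L$. Also $h=d/\operatorname{risk}(p)$ lies in $[t/2,2t]$, because $\Sigma_p\succeq tI/2$ and $h\le\operatorname{tr}\Sigma_p/d$. Multiply $p$ by $(t+g)/h\in[1/2,3]$. The new weights lie in $[t/(4n),1)$, have risk $d/(t+g)$, and have gain at least $g$. Their cost is therefore at most $d+t$, as Theorem 1 requires.

The next lemma shows that planting alone loses little. The fourth power of $\theta$ in front of $\kappa$ is essential.

**Lemma 6.** $\mathbb E\,b(\theta)\ge-C(\theta^4\kappa+\theta^2W)$.

*Proof.* Let $Y=v_1^\top R_1v_1/d$, so that $\ell_1=dY/t$. We first show that
$$\operatorname{Var}Y\le C\theta^2(\kappa+W)/t .\tag{6}$$
Put $N=\mathbb E_uv_u^{\otimes4}$. Every matrix $H$ with $\|H\|\le1$ satisfies
$$\mathbb E_{u,z}(v_u^\top Hv_z)^4=\langle N,H^{\otimes4}N\rangle\le\|N\|^2=d^2\kappa .$$
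Omitting the $j$th planted term, for $j\ge2$, changes $Y$ by at most $\theta(v_1^\top Hv_j)^2/(td)$. Here $H$ is a contraction independent of $z_1$ and $z_j$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(Y\mid z_1)\le\theta^2\kappa/t$.

For the conditional mean, put
$$\chi=\frac{\mathbf 1_{\mathcal A}(z_1)}{2(1+\theta\ell_1)},\qquad \chi_0=\frac1{2(1+\theta\,\mathbb E\ell_1)} .$$
Taking expectations in $I=R+\theta RM$ gives $I=\mathbb ER+\theta\,\mathbb E[\chi R_1v_1v_1^\top]$. Hence
$$(1+\theta\chi_0)\mathbb ER_1-I=\mathbb E[R_1-R]-\theta\,\mathbb E[(\chi-\chi_0)R_1v_1v_1^\top].$$
The first term on the right lies between $0$ and $\theta I/t$. For the second term, condition on $R_1$ and apply (3). With $H=\mathbb ER_1-I/(1+\theta\chi_0)$, we obtain
$$\operatorname{Var}\mathbb E[Y\mid z_1]\le\mathbb E_u\Big(\frac{v_u^\top Hv_u}d\Big)^2\le\frac{\|H\|_F^2}d\le2\theta^2\big(t^{-2}+\mathbb E(\chi-\chi_0)^2\big).$$
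Moreover $\mathbb E(\chi-\chi_0)^2\le2W/t+2\theta^2\operatorname{Var}Y$. Add the two parts of the variance and absorb the term $4\theta^4\operatorname{Var}Y$ into the left side. This proves (6).

Now let $\bar Y=\operatorname{tr}R_1/d\in[1/2,1]$ and $\zeta=Y/\bar Y-1\in[-1,1]$. Then $\mathbb E[\zeta\mid R_1]=0$ and $\mathbb E\zeta^2\le4\operatorname{Var}Y$. Since $\operatorname{tr}R\le\operatorname{tr}R_1$,
$$\mathbb E\,b(\theta)\ge\frac{t\theta}2\,\mathbb E\,\frac{\mathbf 1_{\mathcal A}(z_1)(\zeta+1-\omega_1)}{1+\theta dY/t}.$$
Given $R_1$, the numerator has nonnegative mean. Indeed, $\zeta+1-\omega_1$ has nonnegative mean and is negative off $\mathcal A$. Replacing $Y$ by $\bar Y$ in the denominator changes its reciprocal by at most $\theta|\zeta|$. Therefore
$$\mathbb E\,b(\theta)\ge-t\theta^2\,\mathbb E\big[2\zeta^2+\mathbf 1_{\mathcal A}(z_1)(\omega_1-1)^2\big]\ge-8t\theta^2\operatorname{Var}Y-3\theta^2W .$$
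The lemma now follows from (6). ∎

We will choose $f$ using only the first two Taylor coefficients in $D_\theta=1-\omega+\theta D^{(1)}+\theta^2D^{(2)}+\cdots$. With $e_k=\operatorname{tr}M^k/d$, they are
$$D^{(1)}(u)=-\frac2t\sum_j\beta_j\big(K(u,z_j)-1\big),$$
$$D^{(2)}(u)=\frac{3v_u^\top M^2v_u-4e_1v_u^\top Mv_u}d+3e_1^2-2e_2-\frac{v_u^\top M'v_u}t .\tag{7}$$
Call a function $\varphi$, depending on $(z,r)$, a *probe* if $|\varphi|\le t$ and $\Pr(|\varphi(u)|>L^2)\le t^{-20}$ for each $u$.

**Lemma 7.** Let $k\in\{1,2\}$, $a>0$ and $0<\theta_1\le L^{-3}$. Suppose that, for an absolute constant $c_0>0$, a probe satisfies
$$t\,\mathbb E\langle\varphi,K\varphi\rangle\le2a,\qquad \big|t\,\mathbb E\langle\varphi,D^{(k)}\rangle\big|\ge c_0a .$$
Then some $\theta$ and $f$ of the kind allowed in the claim satisfy
$$\mathbb E\,Q(\theta,f)\ge c\,(\theta_1/L^3)^{2k}a-C(\theta_1^4\kappa+\theta_1^2W+1).$$

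*Proof.* On $\mathcal E$, let $f_0$ be $\varphi/L^2$ clipped to $[-1,1]$. Off $\mathcal E$, let $f_0=0$. Put $\Psi(\theta)=t\,\mathbb E\langle f_0,D_\theta\rangle$. Since $|D^{(k)}|\le Ct^2$, the truncation has a negligible effect:
$$|\Psi^{(k)}(0)|\ge c_0aL^{-2}-1,\qquad t\,\mathbb E\langle f_0,Kf_0\rangle\le4aL^{-4}+1 .$$
On $\mathcal E$ we have $\|M\|\le L^2$ and $\|M'\|\le4L^2$. So $D_\theta+\omega$ is analytic and bounded by $2$ on the complex disc $|\theta|\le4L^{-3}$, and $|\Psi|\le3t$ there. The Taylor polynomial of $\Psi$ of degree $\lceil L\rceil$ therefore approximates it within $1$ on $[0,L^{-3}]$.

Markov's inequality states that a polynomial $P$ of degree $m$ has $\max|P'|\le(2m^2/\theta_1)\max|P|$ on $[0,\theta_1]$. Apply it $k$ times, and put $\alpha=(\theta_1/L^3)^k$. This gives a $\theta\in[0,\theta_1]$ with $|\Psi(\theta)|\ge c_0\alpha aL^{-2}-2$. Cauchy's estimate gives $|\Psi'|\le tL^3$ on this interval, so rounding $\theta$ down to a multiple of $t^{-2}$ loses at most $1$.

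Take $f=\pm\eta f_0$, with the sign of $\Psi(\theta)$ and with $\eta=c'\alpha L^2\le1/2$. Then
$$\mathbb EQ\ge\mathbb E\,b(\theta)+\eta(c_0\alpha aL^{-2}-3)-3\eta^2(4aL^{-4}+1).$$
Choose $c'=c_0/24$ and apply Lemma 6. ∎

#### 2.1.2 Norms and pairs

**Case 1: $W\ge\sqrt d/L^{20}$.** Take $\theta=0$, and let $6f$ be $1-\omega$ clipped to $[-1,1]$. By (3), $Q\ge W/6-W/12\ge3g$.

Assume from now on that $W<\sqrt d/L^{20}$. Call a symmetric kernel $\Gamma$ *admissible* if
$$\|\Gamma\|_{\rm op}\le1,\qquad|\Gamma(u,z)|\le t,\qquad\mathbb E_z\Gamma(u,z)^2\le t\quad\text{for all }u,z .$$
Every kernel with $0\preceq\Gamma\preceq I$ and $\Gamma(u,u)\le t$ for all $u$ is admissible. In particular, $K$ is admissible, and so is the square of any admissible kernel. Define
$$J=\max\{\operatorname{tr}(\Gamma K):\Gamma\text{ admissible}\}\ \ge\ \operatorname{tr}K^2=\kappa .$$

**Case 2: $J\ge\sqrt d/L^{13}$.** Let $\Gamma$ attain $J$, and put $\varphi(u)=\frac1t\sum_jr_j\Gamma(u,z_j)$. Its terms are bounded by $1$ and their variances sum to at most $1$. By Bernstein's inequality, $\varphi$ is a probe. Because $\Gamma^2$ is admissible,
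$$t\,\mathbb E\langle\varphi,K\varphi\rangle=\operatorname{tr}(\Gamma^2K)\le J .$$
On the other hand,
$$-t\,\mathbb E\langle\varphi,D^{(1)}\rangle=\mathbb E_{u,z}\,\Gamma(u,z)\big(K(u,z)-1\big)\mathbf 1_{\mathcal A}(z)\ge J-t\,\nu(\mathcal A^c)-1\ge J/2 .$$
Lemma 7 with $k=1$, $a=J$ and $\theta_1=L^{-4}$ gives
$$\mathbb EQ\ge cL^{-14}J-C(L^{-16}J+L^{-8}W+1)\ge3g,$$
since $L^{-14}J\ge Lg$ and $L^{-8}W\le g$.

#### 2.1.3 Triples

**Case 3: $J<\sqrt d/L^{13}$.** Put $\gamma=\sqrt d/t$ and $\delta=L^{-13}$. Call a pair $(u,z)$ *heavy* if $K(u,z)>\sqrt d$, and *light* otherwise.

**Step 1: the structure of $K$.** We show that there are a set $B\subseteq\mathcal A$ with $\nu(B)\ge1-4\delta$ and an operator $P\succeq0$ with $\operatorname{tr}P\le J$ such that

- (i) $\langle f,Kf\rangle\le\langle f,Pf\rangle+\gamma\|f\|^2$ for every $f$ supported on $B$;
- (ii) the restriction of $K$ to the heavy pairs in $B\times B$ has operator norm at most $\gamma$.

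The maximum of $\operatorname{tr}(\Gamma K)$ over $0\preceq\Gamma\preceq I$, subject to $\Gamma(u,u)\le t$, is at most $J$. By Lagrange duality for the diagonal constraints, there is a function $q\ge0$ with
$$t\,\mathbb E_uq+\operatorname{tr}(K-q)_+\le J,$$
where $q$ acts by multiplication. Take $P=(K-q)_+$. Then (i) holds on $\{q\le\gamma\}$, and the complement of this set has mass at most $J/(t\gamma)\le\delta$.

For (ii), consider symmetric kernels $0\le\Gamma(u,z)\le t$ that are supported on heavy pairs and have $\mathbb E_z\Gamma(u,z)\le1$ for all $u$. They are admissible by the Schur test. Choose one with the largest total mass, and call $u$ *full* if $\mathbb E_z\Gamma(u,z)=1$. The full points have mass at most $\mathbb E_{u,z}\Gamma\le J/\sqrt d\le\delta$. By maximality, $\Gamma=t$ on every heavy pair of points that are not full. The total mass of $K$ on such pairs is therefore at most $J/t\le\delta\gamma$. Remove the points whose row contributes more than $\gamma$ to it; they have mass at most $\delta$.

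Let $B$ consist of the remaining points of $\mathcal A\cap\{q\le\gamma\}$ that are not full. The Schur test gives (ii).

Let $U$ be the span of the eigenfunctions of $P$ with eigenvalue above $\gamma$. Then $\dim U\le J/\gamma$.

**Step 2: there are many light triangles.** Let $K_0$ be the restriction of $K$ to the light pairs in $B\times B$, and set
$$k_u(z,z')=K_0(u,z)K_0(z,z')K_0(z',u),\qquad m(u)=\mathbb E_{z,z'}k_u(z,z').$$
Take any $B'\subseteq B$ with $\nu(B')\ge3/4$. Let $K_1$ and $K_2$ be the light and heavy parts of $K$ on $B'\times B'$. By (3) and (ii), $\mathbb E_{u,z}K_1\ge9/16-\gamma\ge1/2$. Applying the left inequality in (3) to each column of $K_1$ gives
$$\operatorname{tr}K_1^3=\operatorname{tr}(K_1KK_1)-\operatorname{tr}(K_1K_2K_1)\ge(\mathbb E_{u,z}K_1)^2-\gamma\kappa\ge\tfrac14-\delta\ge\tfrac15 .$$
So every such $B'$ contains a point with $m(u)\ge1/5$. It follows that $\nu\{m\ge1/5\}\ge1/5$.

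We transfer this to the planted points. Let $\hat m(u)$ be the average of $k_u(z_i,z_j)$ over $i<j$. We have $k_u\le d^{3/2}$ and $\mathbb E_{z'}k_u(z,z')\le d$. Hence
$$\operatorname{Var}\hat m(u)\le\Big(\frac{4d}t+\frac{2d^{3/2}}{t(t-1)}\Big)m(u)\le5m(u).$$
If $m(u)\ge1/5$, the Paley–Zygmund inequality gives $\Pr(\hat m(u)\ge1/10)\ge1/104$. Averaging over $u$,
$$\Pr\big(\nu\{u\in B:\hat m(u)\ge1/10\}\ge c\big)\ge c .\tag{8}$$

**Step 3: the triangles are far from $U$.** Let $\mathcal P$ be the set of pairs $i<j$ for which $(z_i,z_j)$ is a light pair in $B\times B$. Define $T:B\to\mathbb R^{\mathcal P}$ by
$$T_{ij}(u)=\frac{(v_u^\top v_i)(v_i^\top v_j)(v_j^\top v_u)}{t\,d^{3/2}} .$$
Its Euclidean length satisfies $|T(u)|^2\ge\frac{t-1}{2t}\hat m(u)$. Thus $|T(u)|\ge1/5$ whenever $\hat m(u)\ge1/10$. Let
$$\rho=\min\big\{\mathbb E_u\mathbf 1_B(u)\,|T(u)-V(u)|:\ \text{all coordinates of }V\text{ lie in }U\big\}.$$
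We show that $\rho\ge c$ when both $\mathcal E$ and the event in (8) hold.

Let $V$ attain the minimum, and put $B''=\{u\in B:|T(u)-V(u)|\le\sqrt\rho\}$. Then $\nu(B\setminus B'')\le\sqrt\rho$. Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1_{B''}f:f\in U\}$, applied to each coordinate. Since $\mathbf 1_{B''}V$ lies in the range of $\Pi$,
$$\|\mathbf 1_{B''}T\|\le\|\Pi T\|+\sqrt\rho .\tag{9}$$
For any $f$ supported on $B$, lightness of the pairs and the event $\mathcal E$ give
$$\sum_{ij\in\mathcal P}\langle f,T_{ij}\rangle^2\le\frac{\sqrt d}{t^2d^2}\sum_{i,j}(v_i^\top F_fv_j)^2\le\frac{L^4\|F_f\|_F^2}{d^{3/2}}=\frac{L^4}{\sqrt d}\langle f,Kf\rangle .$$
Sum this over an orthonormal basis of the range of $\Pi$. By (i),
$$\|\Pi T\|^2\le\frac{L^4}{\sqrt d}\big(\operatorname{tr}P+\gamma\dim U\big)\le\frac{2L^4J}{\sqrt d}\le2L^{-9}.$$
On the event in (8), we also have $\|\mathbf 1_{B''}T\|^2\ge(c-\sqrt\rho)/25$. Together with (9), this bounds $\rho$ below by an absolute constant. Consequently $\mathbb E\rho\ge c$.

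**Step 4: the probe.** By duality for the distance to a subspace, there are functions $h_{ij}$, for $ij\in\mathcal P$, with
$$h_{ij}\perp U,\qquad\sum_{ij}h_{ij}(u)^2\le\mathbf 1_B(u),\qquad\sum_{ij}\langle h_{ij},T_{ij}\rangle=\rho .$$
They depend on $z$ but not on $r$. Put $\varphi=\sum_{ij}r_ir_jh_{ij}$. Given $z$, each value $\varphi(u)$ is a polynomial of degree two in the signs, with second moment at most $1$. By hypercontractivity, its $L^q$ norm is at most $q$ for every $q\ge2$. Also $|\varphi|\le t$, so $\varphi$ is a probe.

The function $\varphi$ is supported on $B$ and is orthogonal to $U$. By (i),
$$t\,\mathbb E\langle\varphi,K\varphi\rangle\le2t\gamma=2\sqrt d .$$
For $ij\in\mathcal P$, the coefficient of $r_ir_j$ in (7) is
$$\frac{3\sqrt d}{2t}\,T_{ij}(u)+\frac1{t^2}\Big(\frac32-K(u,z_i)-K(u,z_j)-K(z_i,z_j)\Big).$$
Applying Cauchy–Schwarz to the second part and using $\kappa\le\sqrt d$, we get
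$$t\,\mathbb E\langle\varphi,D^{(2)}\rangle\ge\tfrac32\sqrt d\;\mathbb E\rho-C\sqrt\kappa\ge c\sqrt d .$$
Lemma 7 with $k=2$, $a=\sqrt d$ and $\theta_1=L^{-3}$ now gives
$$\mathbb EQ\ge cL^{-24}\sqrt d-C\big(L^{-25}\sqrt d+L^{-26}\sqrt d+1\big)\ge3g .$$
This proves the claim, and with it Theorem 1. ∎

### 2.2 Proof of Theorem 2

We use two results of [8]. Define
$$\mathcal R(S)=\tfrac1n\operatorname{tr}\big(XX^\top(X_SX_S^\top+\lambda I)^{-1}\big).$$
First, if $\lambda\le\sigma^2/\|w^*\|^2$, then the prediction error of $\hat w_\lambda(S)$, averaged over the noise, is at most $\sigma^2\mathcal R(S)$ [8, Section 2.2]. Second, regularized volume sampling of size $s\ge d_\lambda$ satisfies [8, Theorem 1]
$$\mathbb E\,(X_SX_S^\top+\lambda I)^{-1}\preceq\frac{n-d_\lambda+1}{s-d_\lambda+1}\,(XX^\top+\lambda I)^{-1}.\tag{10}$$

We also need to round fractional designs. For $p\in(0,1)^n$, let
$$\pi(S)=\frac{\det(A+X_SX_S^\top)}{\det(A+\Sigma_p)}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).$$
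By [7, Section 3], $\pi$ is a determinantal point process. Its marginal kernel is $\operatorname{diag}(p)+ZX^\top G_pXZ$, where $Z=\operatorname{diag}\big(\sqrt{p_i(1-p_i)}\big)$. Hence $|S|$ is a sum of independent Bernoulli variables whose parameters are the eigenvalues of this kernel [11], and $\mathbb E|S|=\operatorname{cost}(p)$. Controlling $|S|$ by a tail bound, as in [7], would cost more labels than we have saved. We condition on the size instead.

**Lemma 8.** If $s$ is an integer with $\operatorname{cost}(p)+1\le s\le n$, then
$$\mathbb E_\pi\big[(A+X_SX_S^\top)^{-1}\,\big|\,|S|=s\big]\preceq G_p .$$

*Proof.* The conditioning event has positive probability. Indeed, some set of size at most $s$ has positive probability, and so do all its supersets.

A sum of independent Bernoulli variables is unimodal, and its modes are at distance less than $1$ from its mean [5]. So if its mean is at most $s-1$, the value $s-1$ is at least as likely as $s$. Apply this to the sum with one variable removed. It follows that lowering one Bernoulli parameter cannot increase $\pi(|S|=s)$.

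Fix a vector $a$, and define $\pi'$ by replacing $A$ with $A+aa^\top$. This lowers the marginal kernel in the positive semidefinite order, and hence lowers each eigenvalue. Therefore $\pi'(|S|=s)\le\pi(|S|=s)$. Whenever $\pi(S)>0$,
$$\frac{\pi'(S)}{\pi(S)}=\frac{1+a^\top(A+X_SX_S^\top)^{-1}a}{1+a^\top G_pa}.$$
The conditional mean of this ratio is at most $1$. Since $a$ is arbitrary, the lemma follows. ∎

Restrict to the span of the columns, and put $\Sigma=XX^\top/n$. Replace $x_i$ by $\Sigma^{-1/2}x_i$ and take $A=\lambda\Sigma^{-1}$, with eigenvalues $a_j$. In these coordinates
$$XX^\top=nI,\qquad\mathcal R(S)=\operatorname{tr}(A+X_SX_S^\top)^{-1},\qquad d_\lambda=\sum_j\frac n{n+a_j}.$$

**Budgets $s\ge3d_\lambda$.** This part uses only $d_\lambda\ge\ln^{59}s$. Put $g=\sqrt{d_\lambda}/\ln^{29}s\ge2$ and $m=s-d_\lambda+g$. We find weights with
$$\operatorname{cost}(p)\le s-1,\qquad\operatorname{risk}(p)\le d_\lambda/m .\tag{11}$$
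Let
$$\Delta=d_\lambda-\sum_j\frac m{m+a_j}=\sum_j\frac{a_j(n-m)}{(n+a_j)(m+a_j)}\ge0 .$$
First try the uniform weights $\tau/n$, where $\tau=m(1-\Delta/d_\lambda)$. Their risk is at most $(d_\lambda-\Delta)/\tau=d_\lambda/m$. Their cost is at most
$$\tau+(1-\tau/n)d_\lambda=s+g-m\Delta/d_\lambda-\tau d_\lambda/n .$$
So (11) holds unless $m\Delta/d_\lambda+\tau d_\lambda/n<2g$. In that case $\tau\ge m-2g\ge s/2$, and
$$\Delta\le3gd_\lambda/s\le g,\qquad n\ge sd_\lambda/(4g)\ge12s .\tag{12}$$

Assume (12). Let $H$ be the span of the eigenvectors with $a_j\le m$, and let $k=\dim H$. The $j$th term of $\Delta$ is at least $a_j/(n+a_j)$ when $a_j\le m$, and at least $\frac14\,n/(n+a_j)$ otherwise. Hence
$$\sum_{a_j>m}\frac n{n+a_j}\le4\Delta,\qquad d_\lambda-4\Delta\le k\le d_\lambda+\Delta .$$
Apply Theorem 1 to the projections of the columns onto $H$, with $t=\lfloor s-1-k-4\Delta\rfloor$. Its hypotheses hold because $t\ge s-d_\lambda-6g\ge k$. For the projected problem, we obtain weights with cost at most $k+t$ and risk at most $k/(t+g')$, where $g'\ge\frac12g\ln s$. On the full space these weights satisfy $tI/4\preceq\Sigma_p\preceq nI$.

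Let $A'$ be $A$ with its block on $H$ set to zero. Let $G_H$ be the inverse of the block of $\Sigma_p$ on $H$, extended by zero. Block inversion gives
$$G_p\preceq(\Sigma_p+A')^{-1}=G_H+N\quad\text{with }N\succeq0 .$$
The function $\Sigma_p\mapsto\operatorname{tr}(\Sigma_p(\Sigma_p+A')^{-1})$ is increasing, so
$$\operatorname{tr}(\Sigma_pN)\le\operatorname{tr}\big(n(nI+A')^{-1}\big)-k\le4\Delta .$$
Thus $N$ adds at most $4\Delta$ to the cost and at most $16\Delta/t$ to the risk. This gives
$$\operatorname{cost}(p)\le k+t+4\Delta\le s-1,\qquad\operatorname{risk}(p)\le\frac{d_\lambda+33\Delta}{t+g'} .$$
By (12),
$$m(1+33\Delta/d_\lambda)\le s-d_\lambda+100g\le t+g',$$
which proves (11). Lemma 8 now yields
$$\mathbb E\,\mathcal R(S)\le\frac{d_\lambda}{s-d_\lambda+g}\le\Big(1-\frac{g-1}s\Big)\frac{d_\lambda}{s-d_\lambda+1}.\tag{13}$$
Both statements of Theorem 2 follow for $s\ge3d_\lambda$.

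**Budgets $s<3d_\lambda$.** Put $s'=\lceil3d_\lambda\rceil$. If $n<s'$, then $(n-d_\lambda+1)/n\le3/4$, and (10) already proves the theorem.

Otherwise, draw a set $S'$ of size $s'$ that satisfies (13). Reduce it to size $s$ by regularized volume sampling. The statistical dimension of $X_{S'}$ is at most $d_\lambda$. By (10), the reduction multiplies the expected value of $\mathcal R$ by at most $(s'-d_\lambda+1)/(s-d_\lambda+1)$. The relative improvement in (13) is therefore preserved. Since $s'\le4s$, it is at least $\sqrt{d_\lambda}/(s\ln^{30}s)$. ∎

**Remark.** The matrix inequality (10) admits no such improvement. Take $\lambda=0$ and $s=d$, and let the columns be $e_1,\dots,e_{d-1}$ together with $n-d+1$ copies of $e_d$. Every basis attains equality in the direction $e_d$.

### 2.3 Proof of Theorem 3

Constants in this proof depend on $\delta$. Let $n=d^3$, and let $X$ have independent standard Gaussian entries. A $d\times m$ Gaussian matrix has smallest singular value below $\sqrt m-\sqrt d-h$ with probability at most $e^{-h^2/2}$ [6]. In particular, $XX^\top/n\succeq(1-C/d)I$ with probability tending to one.

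Fix a set $S$ of size $s$, and let $\sigma_1,\dots,\sigma_d$ be the singular values of $X_S$. Put $a=(\sqrt{1+\delta}-1)/2$ and
$$H_S=\sum_j\min\{\sigma_j^{-2},(a^2d)^{-1}\}\le\operatorname{tr}(X_SX_S^\top)^{-1}.$$
Each diagonal entry of $(X_SX_S^\top)^{-1}$ is distributed as $1/\chi^2_{s-d+1}$. So the trace has mean $d/(s-d-1)$ and a bounded second moment. It differs from $H_S$ with probability at most $e^{-a^2d/2}$. By Cauchy–Schwarz, $\mathbb EH_S\ge d/(s-d)$ for large $d$.

The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $H_S$ is Lipschitz with constant $2/(a^3d)$. Gaussian concentration gives
$$\Pr\big(H_S<\mathbb EH_S-h\big)\le e^{-a^6d^2h^2/8}.$$
Take $h=C\sqrt{\ln d/d}$ and a union bound over the at most $n^s$ subsets. We obtain a matrix $X$ for which every subset of size $s$ satisfies, with $\lambda=0$,
$$\mathcal R(S)\ge\frac d{s-d}-C\sqrt{\frac{\ln d}d}\ge\frac d{s-d+C_\delta\sqrt{d\ln d}} .$$

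Finally, give $w^*$ the prior $N(0,\tau^2I)$. Whatever rule selects the labels, the posterior covariance is $\sigma^2(X_SX_S^\top+\sigma^2\tau^{-2}I)^{-1}$. The Bayes risk is therefore at least
$$\sigma^2\min_{|S|=s}\tfrac1n\operatorname{tr}\big(XX^\top(X_SX_S^\top+\sigma^2\tau^{-2}I)^{-1}\big).$$
Letting $\tau\to\infty$ completes the proof. ∎

## 3 Algorithms

The probes and the case distinction in Section 2.1 serve only the analysis. The algorithm maximizes the concave quadratic $Q(\theta,\cdot)$ directly.

> **Algorithm 1:** PlantAndReweight$(X,t)$, for $XX^\top=nI$
>
> 1. Set $L=\ln t$ and $g=\sqrt d/L^{28}$.
> 2. Draw $z_1,\dots,z_t\sim\nu$ and signs $r_1,\dots,r_t$, repeating until $\mathcal E$ holds.
> 3. For each multiple $\theta$ of $t^{-2}$ in $[0,L^{-3}]$, maximize $Q(\theta,f)$ over $|f|\le1/2$ to additive accuracy $1$.
> 4. If no value is at least $2g$, return to line 2.
> 5. Form the weights (4) from the best pair $(\theta,f)$, rescale them to have risk $d/(t+g)$, and return them.

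### 3.1 Proof of Theorem 4

By (5), Algorithm 1 performs $O(t)$ rounds in expectation. Each round solves at most $t^2$ convex quadratic programs over a box. By Lemma 5 and the argument after (5), the output satisfies Theorem 1.

The reduction in Section 2.2 needs one eigendecomposition and at most one call to Algorithm 1. The distribution in Lemma 8 is a determinantal point process conditioned on its size, and it can be sampled in polynomial time [11]. The final reduction for $s<3d_\lambda$ uses the polynomial-time sampler of [8]. ∎

## 4 Conclusions

For a fixed target error, regularized volume sampling uses the optimal worst-case number of labels to first order. Its guarantee exceeds the optimum by $\widetilde\Theta(\sqrt{d_\lambda})$ labels, and a saving of this order is attainable in polynomial time.

The result is asymptotic: we have not optimized the logarithmic factors, and we make no claim about practical problem sizes. The bounds match only when $s-d_\lambda$ is proportional to $d_\lambda$. We leave open the optimal saving when $s-d_\lambda$ is much smaller or much larger than that.
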